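\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib,booktabs,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\cM{\mathcal M}
\def\cR{\mathcal R}
\def\pen{\operatorname{pen}}
\def\clip{\operatorname{clip}}

\title{\Large The Computational Price of a Belt:\\ Three Rates for Generative Distributional Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belted Engression generates a response from a low-dimensional function of the covariates, called the belt. Like other deep estimators of compositions, it has convergence rates that are proved for a global minimizer of a nonconvex loss. We study which rates survive when computation is limited. For a Lipschitz generator and a regular $\beta_s$-smooth belt from $\R^p$ to $\R^d$, the rate is governed by the effective dimension $\max\{d,\ \vartheta d+(p-\vartheta d)/\beta_s\}$. Unlimited computation attains $\vartheta=0$. A sequence of convex programs attains $\vartheta=1/2$ in polynomial time. For efficient statistical query algorithms, the exact answer is $\vartheta=1$. When $(\beta_s-1)(p-d)\ge p$, we show that the first rate is minimax and that no low-degree estimator improves the second. Our upper and lower bounds also agree along the whole subexponential trade-off between these two rates. All dimensions are fixed, and the three rates already differ for three covariates. For some dimensions, the rate proved for Belted Engression is out of reach of both classes of algorithms. The same three-way separation holds for mean regression with a two-layer composition.
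\end{abstract}

\noindent{\it Keywords:} Computational Lower Bounds; Energy Statistics; Generative Model; Sufficient Dimension Reduction.

\section{Introduction}

Distributional regression estimates the conditional law of a response $Y$ given covariates $X\in\R^p$. Engression \citep{shen} does so by training a generator with the energy score. Its rates have been studied by \citet{chai}, \citet{huang} and \citet{chen}, and without further structure they degrade with $p$. Sufficient dimension reduction (SDR) supplies such structure by assuming that $Y$ depends on $X$ only through a $d$-dimensional predictor $s^*(X)$ \citep{li,lee}. \citet{tan} combined the two ideas in Belted Engression, which fits a belt $s$ and a reduced generator $h$ together. Their error bound is the sum of one term for the belt and one for the generator. This additive form is also the basis of the statistical case for deep networks in regression \citep{sh,kl}.

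These guarantees concern an empirical risk minimizer, which no known algorithm computes efficiently. If either component were given, learning the other would be easy. When both are unknown, each is needed to learn the other. This raises the following question.

\emph{How much of the statistical benefit of a sufficient representation can an efficient algorithm obtain?}

We give a sharp answer for Lipschitz generators and regular belts, in the two standard models of restricted computation. For $0\le\vartheta\le1$, put
\begin{equation}\label{eq:a}
a_\vartheta=\vartheta d+\frac{p-\vartheta d}{\beta_s},
\qquad
\varphi_\beta(n,a)=n^{-2\beta/(2\beta+a)}+n^{-\beta/a},
\end{equation}
where $\beta_s$ is the smoothness of the belt. Our contributions are as follows.

\begin{itemize}
\item \textbf{A convex estimator with a computing budget.} For any integer $D\le n$, we construct a generator in $n^{O(D)}$ operations whose excess energy score is, up to logarithms, at most
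\[
\varphi_1(n,d\vee a_0)+\varphi_1(n\sqrt D,a_{1/2})
\]
(Theorem~\ref{thm:upper}). The choice $D=1$ gives polynomial time. The generator need not be monotone or one-to-one.

\item \textbf{A matching lower bound for every budget.} If $(\beta_s-1)(p-d)\ge p$, no estimator of degree $D$ in the responses improves this bound by a power of $n$ (Theorem~\ref{thm:lower}). Thus learning the belt is statistically free once $\beta_s\ge p/d$, but at low degree this requires $\beta_s\ge2p/d-1$.

\item \textbf{The exact rate for statistical queries.} Efficient algorithms that know expectations only up to sampling error have optimal rate $\varphi_1(n,a_1)$, for every $\beta_s>1$ (Theorem~\ref{thm:sq}). This is the rate of a method that never shares the generator between different regions of the covariate space.

\item \textbf{Consequences for deep estimators.} For some dimensions, neither class of efficient algorithms attains the rate of \citet{tan}, whatever the architecture (Example~\ref{ex}). The same is true of the known rates for two-layer compositional regression (Corollary~\ref{cor:mean}).
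\end{itemize}

The lower bounds are unconditional theorems about these two classes. Reading degree as a proxy for running time is a widely used heuristic, which we do not prove.

Section~\ref{sec:prelim} fixes the model and the classes of algorithms. Section~\ref{sec:method} constructs the estimator. Section~\ref{sec:theory} states the results and compares them with earlier work, and Section~\ref{sec:concl} concludes. Complete proofs are in the Supplementary Materials at the end of the paper.

\section{Preliminaries}\label{sec:prelim}

We observe i.i.d.\ copies $(X_i,Y_i)$, $i\le n$, of $(X,Y)\in[0,1]^p\times\R^r$. The dimensions $p>d\ge1$ and $q,r\ge1$, the smoothness indices, and a radius $L\ge2$ are fixed. Constants $c,C$ may depend on them, and $\widetilde O$ hides powers of $\log n$. The norm $\|\cdot\|_2$ and the inner product of two real functions refer to Lebesgue measure. A number is dyadic if it is an integer power of $2$.

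\textbf{The belted model.} Given $X=x$, the response has the law of $h^*(s^*(x),\eta)$, where $s^*:[0,1]^p\to[0,1]^d$ and $\eta$ is uniform on $[0,1]^q$. Let $k$ be the largest integer below $\beta$. The H\"older ball $\mathcal H^\beta(L)$ consists of the functions whose derivatives up to order $k$ are bounded by $L$, those of order $k$ being $(\beta-k)$-H\"older with constant $L$.

\textbf{The energy risk.} There is a map $\phi$ from $\R^r$ to a Hilbert space $\mathbb H$ with $\|\phi(y)-\phi(y')\|^2=\|y-y'\|$ \citep{sej}. Write $\Lambda(x)=\E[\phi(Y)\mid X=x]$. For an estimator $\hat\Lambda$ and a new covariate $X$, set
\[
\cR(\hat\Lambda)=\E\|\hat\Lambda(X)-\Lambda(X)\|^2 .
\]
A fitted generator $\hat g$ corresponds to $\hat\Lambda(x)=\E_\eta\phi(\hat g(x,\eta))$. In that case $\cR$ is half the expected squared energy distance. This is the excess energy score studied by \citet{tan}.

\textbf{Low-degree estimators.} An estimator has \emph{degree at most $D$} if $\hat\Lambda(x)$ is a finite sum of bounded measurable terms, each involving at most $D$ of the responses. The terms may depend arbitrarily on those responses, on $x$, on all the covariates and on an independent random seed. Kernel ridge regression of $\phi(Y)$ on $X$ has degree one. Every bounded estimator has degree at most $n$. The low-degree heuristic treats degree $D$ as a proxy for running time $e^{D}$, up to logarithmic factors in the exponent \citep{hopkins,kwb,sw}. It is not valid for all problems \citep{hw}.

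\textbf{Statistical queries.} A statistical query (SQ) algorithm adaptively submits functions $F(x,y)\in[0,1]$. With $\pi=\E F(X,Y)$, the oracle $\mathrm{VSTAT}(n)$ returns an arbitrary number within $\max\{1/n,\sqrt{\pi(1-\pi)/n}\}$ of $\pi$ \citep{feldman}. The risk of the algorithm is taken under the worst valid answers. The model covers gradient training of any network, provided the guarantee tolerates errors of this size in each bounded coordinate of the gradient.

\section{Methodology}\label{sec:method}

We first estimate $m(x)=\E[U\mid X=x]$ for one transformed response $U\in[-1,1]$. We then assemble a generator from such estimates. The constants $C_1,C_2,C_3$ below are sufficiently large and depend only on the fixed parameters.

\subsection{Local Charts}

Fix a dyadic resolution $u\in[n^{-2},1]$, and let $\ell$ be the smallest dyadic number with $\ell\ge u^{1/\beta_s}$. The $M=\ell^{-p}$ dyadic cubes of side $\ell$ are called \emph{cells}. Write $[x]$ for the center of the dyadic cube of side $u$ containing $x$.

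For a cell $Q$ with center $x_Q$, let $\mathcal P_Q$ be the set of $\R^d$-valued polynomials in $[x]-x_Q$ of degree below $\beta_s$, with coefficients in $u\mathbb Z\cap[-2L,2L]$. This set has $n^{O(1)}$ elements. By Taylor's theorem, one of them is within $C_1u$ of $s^*$ on $Q$. A \emph{chart} $(G,P)$ is a union $G$ of at most $D$ cells together with a map $P$ that belongs to $\mathcal P_Q$ on each cell $Q\subset G$. There are $n^{O(D)}$ charts.

This picture explains \eqref{eq:a}. Each cell sees about $J=(\ell/u)^d$ distinct values of the belt, and
\[
MJ^{\vartheta}\asymp u^{-a_\vartheta}.
\]
At unit signal strength, and ignoring logarithms, one observation per cell places the cell against a known generator. Learning the generator within a cell takes $J$ observations. By the birthday effect, checking that two cells display the same part of the generator takes $\sqrt J$. Our estimator works at this intermediate level.

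\subsection{Convex Objective and Empirical Estimator}

The estimator runs for $T=\lceil C_2\log n\rceil$ rounds, starting from $\hat m=0$. Each round uses two fresh samples $(X_i,U_i)$ and $(X_i',U_i')$ of size $N=\lfloor n/(2T)\rfloor$. For every ordered pair of charts $(G,P)$, $(G',P')$, the first sample defines an \emph{atom}
\begin{equation}\label{eq:atom}
A(x)=\frac{\mathbf 1\{x\in G\}}{Nu^d}\sum_{i:X_i\in G'}\{U_i-\hat m(x)\}\,
\mathbf 1\{\|P(x)-P'(X_i)\|\le3C_1u\}.
\end{equation}
The atom carries responses from one chart to the other under a proposed alignment. With $\Theta=C_3D\log n$, its price is
\[
\pen(A)=\|A\|_2\sqrt{\Theta/N}+\|A\|_\infty\Theta/N .
\]
Let $\clip$ be the projection onto $[-1,1]$, and put $\Psi(t,U)=\int_0^t\clip(v)\,dv-Ut$. For weights $\lambda_A\in[0,1]$, write $m_\lambda=\hat m+\sum_A\lambda_AA$. Minimize the convex function
\begin{equation}\label{eq:obj}
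\frac1N\sum_{i=1}^N\Psi\{m_\lambda(X_i'),U_i'\}+\sum_A\lambda_A\pen(A)
\end{equation}
to accuracy $1/n$, and replace $\hat m$ by $\clip(m_{\hat\lambda})$. All these functions are constant on cubes of side $u$, so their norms are finite sums. The projected subgradient method solves \eqref{eq:obj} in $n^{O(D)}$ operations.

To obtain a generator, apply this procedure to $U=\cos(k^\top Y)$ and $U=\sin(k^\top Y)$ for all $k\in\mathbb Z^r$ with $0<\|k\|\le n$. For each $k$, choose $u$ to minimize the bound of Proposition~\ref{prop:scalar} below with $B=\|k\|$. This gives estimates $\hat c_k(x)$ of $\E[e^{\mathrm ik^\top Y}\mid X=x]$. Let $\hat\nu_x$ minimize, to accuracy $1/n$,
\begin{equation}\label{eq:proj}
\sum_{0<\|k\|\le n}\|k\|^{-r-1}\Big|\hat c_k(x)-\int e^{\mathrm ik^\top y}\,d\nu(y)\Big|^2
\end{equation}
over probability measures $\nu$ on a fixed $n^{-2}$-net of the unit ball. This is a convex quadratic program of polynomial size. The generator $\hat g_D(x,\eta)$ samples from $\hat\nu_x$ by inversion.

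\section{Theoretical Properties}\label{sec:theory}

\subsection{Convergence Rates under a Computing Budget}

\begin{assumption}\label{as:smooth}
The belted model holds with $\|h^*\|\le1$. The coordinates of $s^*$ lie in $\mathcal H^{\beta_s}(L)$ and those of $h^*$ lie in $\mathcal H^{\beta_h}(L)$, where $\beta_s>1$ and $\beta_h\ge1$.
\end{assumption}

\begin{assumption}\label{as:reg}
The density of $X$ lies between $1/L$ and $L$. The $d$ singular values of the Jacobian of $s^*$ are at least $1/L$ everywhere. The density of $s^*(X)$ is at least $1/L$ on $[0,1]^d$.
\end{assumption}

Assumption~\ref{as:smooth} is the smoothness model of \citet{tan}. Assumption~\ref{as:reg} is additional, and says in particular that the belt has no redundant coordinate. Let $\cM$ be the class of laws satisfying both. A lower bound over $\cM$ also holds without Assumption~\ref{as:reg}.

\begin{proposition}\label{prop:scalar}
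Let the law of $(X,Y)$ belong to $\cM$. Suppose that $U\in[-1,1]$ is a function of $Y$ and that $m$ is a $B$-Lipschitz function of $s^*$. For $1\le D\le n$, the estimator of Section~\ref{sec:method} satisfies
\[
\E\{\hat m(X)-m(X)\}^2\le C(\log n)^3
\Big\{B^2u^2+\frac{u^{-(d\vee a_0)}}{n}+\frac{u^{-a_{1/2}}}{n\sqrt D}\Big\}.
\]
\end{proposition}

The three terms are the bias, the statistical error and the cost of aligning the cells. Only the last depends on the budget.

\begin{theorem}[Rate under a computing budget]\label{thm:upper}
For $1\le D\le n$, the generator $\hat g_D$ is computed in $n^{O(D)}$ arithmetic operations, and
\[
\sup_{\cM}\cR(\hat g_D)=\widetilde O\big\{\varphi_1(n,d\vee a_0)+\varphi_1(n\sqrt D,a_{1/2})\big\}.
\]
\end{theorem}

The exponents do not involve $q$ or $r$, and the conditional laws may be singular.

\subsection{Lower Bounds}

The low-degree bound requires
\begin{equation}\label{eq:cond}
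(\beta_s-1)(p-d)\ge p .
\end{equation}
This holds, for instance, if $\beta_s\ge3$ and $p\ge2d$.

\begin{theorem}[Low-degree estimators]\label{thm:lower}
Suppose \eqref{eq:cond} holds, and let $\epsilon>0$.
\begin{enumerate}[(1)]
\item For all large $n$ and all $1\le D\le n$, every estimator of degree at most $D$ satisfies
\begin{equation}\label{eq:lower}
\sup_{\cM}\cR\ge n^{-\epsilon}\big\{\varphi_{\beta_h}(n,d\vee a_0)+\varphi_{\beta_h}(n\sqrt D,a_{1/2})\big\}.
\end{equation}
\item Suppose a bounded estimator of any degree violates \eqref{eq:lower} along a sequence $(n,D_n)$ with $n\to\infty$. Then one run of it, followed by $n$ evaluations, gives a test with vanishing error probabilities for a problem with $2n$ observations. The likelihood ratio of that problem, projected onto degree $D_n$, has norm $1+o(1)$ under the null.
\end{enumerate}
\end{theorem}

For $\beta_h=1$, part (1) matches Theorem~\ref{thm:upper} for every $D$. With $D=n$ it is an ordinary minimax lower bound. Part (2) gives the hypothesis to which the low-degree heuristic is usually applied.

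\begin{theorem}[Statistical queries]\label{thm:sq}
Let $\beta_s>1$ be arbitrary.
\begin{enumerate}[(1)]
\item There is a polynomial-time algorithm with access to $\mathrm{VSTAT}(n)$ whose output generator satisfies $\sup_{\cM}\cR=\widetilde O\{\varphi_1(n,a_1)\}$.
\item For every $\epsilon>0$ there is $\tau>0$ such that, for large $n$, every algorithm making at most $\exp(n^\tau)$ queries to $\mathrm{VSTAT}(n)$ satisfies $\sup_{\cM}\cR\ge n^{-\epsilon}\varphi_{\beta_h}(n,a_1)$.
\end{enumerate}
\end{theorem}

Both lower bounds use a uniform design, a weak oscillating generator, and a belt that is close to a coordinate projection but is randomly tilted at every scale. The key estimate is Lemma~\ref{lem:overlap}. Informally, it says that two independent belts can be aligned on a given number of cells only with probability exponentially small in that number.

\subsection{Comparison of Convergence Rates}

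Write $e(a)=\min\{2/(2+a),1/a\}$, so that $\varphi_1(n,a)\asymp n^{-e(a)}$. The next corollary follows by comparing exponents in Theorems~\ref{thm:upper}--\ref{thm:sq}.

\begin{corollary}\label{cor:three}
Let $\beta_h=1$ and suppose \eqref{eq:cond} holds.
\begin{enumerate}[(1)]
\item The minimax exponent over $\cM$ is $e(d\vee a_0)$.
\item For $0\le\tau\le1$, the exponent $\min\{e(d\vee a_0),(1+\tau/2)e(a_{1/2})\}$ is attained in time $n^{O(n^\tau)}$. It cannot be exceeded at degree $n^{\tau+o(1)}$. At $\tau=0$ it equals $e(d\vee a_{1/2})$, which is minimax if and only if $\beta_s\ge2p/d-1$.
\item The optimal exponent of polynomial-time SQ algorithms is $e(a_1)$. It is strictly smaller than $e(d\vee a_{1/2})$.
\end{enumerate}
\end{corollary}

For part (1), take $D=n$ and note that $a_{1/2}\le\frac32(d\vee a_0)$.

\begin{example}\label{ex}
For $\beta_h=1$, the rates are as follows.
\begin{center}
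\begin{tabular}{cccc}
\toprule
$(p,d,\beta_s)$ & Minimax & Polynomial time, low-degree limit & Statistical queries\\
\midrule
$(3,1,3)$ & $n^{-2/3}$ & $n^{-3/5}$ & $n^{-6/11}$\\
$(100,10,10)$ & $n^{-1/10}$ & $n^{-2/29}$ & $n^{-1/19}$\\
\bottomrule
\end{tabular}
\end{center}
In the second row, with $q=1$ and a large simulation budget, Theorem~1 of \citet{tan} gives the rate $n^{-1/12}$ for the global minimizer. No efficient SQ algorithm attains it uniformly over $\cM$. Any estimator that does so has degree at least $n^{5/12-o(1)}$.
\end{example}

\begin{corollary}[Mean regression]\label{cor:mean}
Let $r=1$, and take the risk to be the mean integrated squared error for $\E[Y\mid X]$. Then the bounds of Theorems~\ref{thm:upper}--\ref{thm:sq} hold with $\varphi_\beta(n,a)$ replaced by $n^{-2\beta/(2\beta+a)}$.
\end{corollary}

Here the regression function is a $\beta_h$-smooth function of $s^*$. If $\beta_s\ge\beta_hp/d$, least squares over deep networks attains $n^{-2\beta_h/(2\beta_h+d)}$ up to logarithms \citep{kl}. Since $a_1>d$, no efficient SQ algorithm attains that rate, for any $\beta_h\ge1$. For every $\beta_h\in[1,2)$ it can also fail at low degree: take $d=1$, $\beta_s=\beta_hp$ and $p$ large, so that $a_{1/2}>d$.

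\begin{remark}[Comparison with estimators of compositions]
The results of \citet{sh}, \citet{kl}, \citet{chai}, \citet{chen} and \citet{tan} leave the cost of optimization aside. \citet{jlt} exploited the local single-index form of a composition under the supremum norm. The algorithm of Theorem~\ref{thm:sq}(1) uses this idea with polynomial indices. Generalized sliced inverse regression is efficiently computable, but its rates rest on a finite-rank regression operator, and its exhaustiveness on completeness \citep{choi}. Neither is assumed here. Borrowing observations from similar patches is the idea of non-local means \citep{bcm}. In \eqref{eq:obj}, the patches and their deformations are selected by a convex program.
\end{remark}

\begin{remark}[Comparison with computational lower bounds]
The gaps known for multi-index models concern growing $p$ \citep{dlb,lm}; for fixed $p$, one can search over all linear belts in polynomial time. Sparse compositions such as $\prod_jf_j(x_j)$ are related to tensor completion \citep{bm}. That mechanism gives no gap here, because the minimax rate already pays for an arbitrary smooth function of all $p$ variables. The closest precedents are the low-degree bounds for graphons \citep{lg} and for clustering with many groups \citep{egv}, where a square-root threshold also appears, and the subexponential trade-off for sparse principal components \citep{dkwb}. \citet{dh} showed that statistical queries can be weaker than polynomial-time algorithms in tensor PCA. We are not aware of an earlier determination of these rates for a composition of two H\"older maps in fixed dimension.
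\end{remark}

\section{Conclusion}\label{sec:concl}

With unlimited computation, the costs of learning a belt and a generator add. Under the restrictions studied here, the number of cells of the belt is multiplied by the local complexity of the generator, or by its square root. A belt still helps, since $a_1<p$, but it can help less than an analysis of the global minimizer suggests.

Several questions remain. Our bounds match only for Lipschitz generators and regular belts, and the low-degree exponent is not determined when \eqref{eq:cond} fails. We have no reduction from a standard hardness assumption, and we do not show that $\hat g_D$ itself has low degree. Its running time is a polynomial of large degree even for $D=1$, and it does not output a single global belt. It establishes what is attainable and is not proposed as a practical method.

\section*{Supplementary Materials}
\setcounter{section}{0}
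\renewcommand{\thesection}{S.\arabic{section}}

\section{Proofs of the Upper Bounds}

\subsection{Two Lemmas}

\begin{lemma}\label{lem:vol}
Under Assumptions~\ref{as:smooth} and~\ref{as:reg}, every dyadic cube $Q$ of side $b\le1$ satisfies
\[
\operatorname{vol}\{x\in Q:\|s^*(x)-z\|\le t\}\le Cb^{p-d}t^d\qquad(z\in\R^d,\ t>0).
\]
\end{lemma}

\begin{proof}
By the Cauchy--Binet formula, some $d$ columns of the Jacobian at the center of $Q$ form a matrix with smallest singular value at least $c$. The Jacobian is uniformly H\"older continuous. Hence, if $b$ is below a small constant, $s^*$ is bi-Lipschitz on $Q$ in those $d$ coordinates when the others are fixed. Fubini's theorem gives the bound. A larger cube is a union of boundedly many small ones.
\end{proof}

In this section, $\|\cdot\|_X$ denotes the $L^2(P_X)$ norm, which is equivalent to $\|\cdot\|_2$.

\begin{lemma}\label{lem:oracle}
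Conditionally on $\hat m$ and the atoms, for every choice of weights $\lambda$,
\[
\E\|\clip(m_{\hat\lambda})-m\|_X^2\le\|m_\lambda-m\|_X^2+2\sum_A\lambda_A\pen(A)+4/n.
\]
\end{lemma}

\begin{proof}
Let $\mathcal E(\lambda)=\E\Psi\{m_\lambda(X),U\}$. Let $\mathcal E_N(\lambda)$ and $\pen(\lambda)$ be the two terms of \eqref{eq:obj}. For $|m|\le1$,
\[
\tfrac12\{\clip(t)-m\}^2\le\int_m^t\{\clip(v)-m\}\,dv\le\tfrac12(t-m)^2 ,
\]
and the integral is the conditional excess loss of the prediction $t$. So it suffices to prove $\E\mathcal E(\hat\lambda)\le\mathcal E(\lambda)+\pen(\lambda)+2/n$. By the definition of $\hat\lambda$, this follows from
\begin{equation}\label{eq:offset}
\E\sup_{\lambda'}\{\mathcal E(\lambda')-\mathcal E_N(\lambda')-\pen(\lambda')\}\le1/n .
\end{equation}

We use the contraction inequality of \citet{mz}. For independent random signs $\sigma_i$, $K$-Lipschitz maps $\Psi_i$ and arbitrary real functions $b,t_i$ of an index,
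\[
\E\sup\Big\{b+\sum_i\sigma_i\Psi_i(t_i)\Big\}\le\E\sup\Big\{b+K\sum_i\sigma_it_i\Big\}.
\]
Since $\Psi(\cdot,U)$ is $2$-Lipschitz, symmetrization and contraction bound the left side of \eqref{eq:offset} by
\[
\sum_A\E\Big\{\frac4N\sum_i\sigma_iA(X_i')-\pen(A)\Big\}_+ .
\]
By Bernstein's inequality, each term is at most $4\|A\|_\infty e^{-c\Theta}$. There are $n^{O(D)}$ atoms, and $\|A\|_\infty\le2n^{2d}$. A large $C_3$ therefore gives \eqref{eq:offset}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:scalar}}

We may assume that $n$ is large. Fix a round, condition on $\hat m$, and put $\mathsf e=\|\hat m-m\|_X$. We exhibit cheap weights that contract $\mathsf e$.

\emph{The comparison weights.} On each cell choose an element of $\mathcal P_Q$ within $C_1u$ of $s^*$, and call the resulting map $\tilde s$. Partition $[0,1]^d$ into boxes of side $\ell$, and assign each cell $Q$ to the box containing $s^*(x_Q)$. By Lemma~\ref{lem:vol} with $b=1$, a box receives at most $C\ell^{d-p}$ cells.

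Suppose first that $\pi:=D\ell^{p-d}\le1$. Split the cells of each box into at most $C/\pi$ groups of size at most $D$. This gives at most $CM/D$ groups, each of which is a chart when equipped with $\tilde s$. The atom of two such charts vanishes unless their boxes are within distance $C\ell$. Call the atoms with such nearby boxes \emph{good}. There are at most $CM/(D\pi)$ good atoms, and each group is the first chart of at most $C/\pi$ of them.

If $D\ell^{p-d}>1$, set $\pi=1$ and use boxes of side comparable to $\min\{1,(D/M)^{1/d}\}$, which is at least $\ell$. Each box then receives at most $CD$ cells. The same counts hold with $M$ replaced by $M\vee D$.

When $D>M$, the set of charts is the same as for $D=M$, and we run the procedure with $D=M$, including in the definition of $\Theta$. This does not change the claimed bound, because
\[
u^{-a_{1/2}}/\sqrt M\le C\sqrt{Mu^{-d}}\le Cu^{-(d\vee a_0)} .
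\]
So from now on $D\le M$, $\pi=\min\{1,D\ell^{p-d}\}$, and the stated counts hold.

The good atoms sum to
\[
\bar A(x)=\frac1{Nu^d}\sum_{i=1}^N\{U_i-\hat m(x)\}\mathbf 1\{\|\tilde s(x)-\tilde s(X_i)\|\le3C_1u\}.
\]
The event in the indicator contains $\{\|s^*(x)-s^*(X_i)\|\le C_1u\}$ and is contained in $\{\|s^*(x)-s^*(X_i)\|\le5C_1u\}$. By Assumption~\ref{as:reg} and Lemma~\ref{lem:vol}, its probability is $w(x)u^d$ with $c\le w(x)\le C_4$, where $C_4\ge1$. Consequently
\[
\E\bar A(x)=w(x)\{m(x)-\hat m(x)\}+O(Bu),\qquad
\operatorname{Var}\bar A(x)\le C/(Nu^d).
\]
Give weight $1/C_4$ to the good atoms and weight zero to the others. Young's inequality yields a constant $c_1\in(0,1/2)$ with
\begin{equation}\label{eq:contract}
\E\|m_\lambda-m\|_X^2\le(1-2c_1)\mathsf e^2+CB^2u^2+C/(Nu^d).
\end{equation}

\emph{Their price.} For a good atom and $x\in G$, each summand of \eqref{eq:atom} is present with probability at most $C\pi u^d$, by Lemma~\ref{lem:vol}. Hence
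\[
\E A(x)^2\le C\pi^2[\{m(x)-\hat m(x)\}^2+B^2u^2]+C\pi/(Nu^d).
\]
Summing over the good atoms gives $\sum\E\|A\|_2^2\le C\{\pi(\mathsf e+Bu)^2+1/(Nu^d)\}$. Put $\Delta^2=M/(\pi N^2u^d)$. By the Cauchy--Schwarz inequality and the count of good atoms,
\[
\sum\E\|A\|_2\sqrt{\Theta/N}\le C(\mathsf e+Bu)\sqrt{M\log n/N}+C\Delta\sqrt{\log n}.
\]
The supremum norm of an atom is at most $2/(Nu^d)$ times the maximum of $u^{-p}$ binomial counts, each with mean at most $CN\pi u^d$. Thus $\E\|A\|_\infty\le C\{\pi+\log n/(Nu^d)\}$, and
\[
\sum\E\|A\|_\infty\Theta/N\le CM\log n/N+C\Delta^2(\log n)^2 .
\]

\emph{Iteration.} Combine these estimates with \eqref{eq:contract} and Lemma~\ref{lem:oracle}, and apply Young's inequality again. The expected squared error after the round is at most
\[
(1-c_1)\mathsf e^2+C(\log n)^2\{B^2u^2+(M+u^{-d})/N+\Delta\}.
\]
We have dropped $\Delta^2$, since the bound is trivial when $\Delta>1$. The two cases for $\pi$ give
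\[
\Delta\le Cu^{-a_{1/2}}/(N\sqrt D)+(M+u^{-d})/N .
\]
Also $M\le u^{-a_0}$ and $N\asymp n/\log n$. After $T$ rounds the initial error contributes at most $1/n$, which completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\sigma$ be the difference of two probability measures on the unit ball. Then
\[
\Big\|\int\phi\,d\sigma\Big\|^2=-\frac12\iint\|y-y'\|\,d\sigma(y)\,d\sigma(y').
\]
Multiply $\|y\|$ by a smooth cutoff that equals one for $\|y\|\le2$ and vanishes for $\|y\|\ge3$, and expand the product in a Fourier series of period $2\pi$. Its coefficients are $O(\|k\|^{-r-1})$. Indeed, in a smooth dyadic decomposition, the piece with $\|y\|\asymp2^{-j}$ contributes at most $C2^{-j(r+1)}(1+2^{-j}\|k\|)^{-r-2}$. Therefore
\begin{equation}\label{eq:fourier}
\Big\|\int\phi\,d\sigma\Big\|^2\le C\sum_{0<\|k\|\le n}\|k\|^{-r-1}\Big|\int e^{\mathrm ik^\top y}d\sigma(y)\Big|^2+\frac Cn .
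\end{equation}

Rounding the true conditional law to the net changes each of these Fourier coefficients by at most $1/n$. Use the rounded law as a competitor in \eqref{eq:proj}. The triangle inequality and \eqref{eq:fourier} give
\[
\cR(\hat g_D)\le C\sum_{0<\|k\|\le n}\|k\|^{-r-1}\,\E\big|\hat c_k(X)-\E[e^{\mathrm ik^\top Y}\mid X]\big|^2+C/n .
\]

Since $h^*$ is Lipschitz, Proposition~\ref{prop:scalar} applies with $B\le C\|k\|$. Let $(n',a)$ range over the two pairs $(n,d\vee a_0)$ and $(n\sqrt D,a_{1/2})$. The choice $u\asymp\max_{(n',a)}(\|k\|^2n')^{-1/(2+a)}$ is admissible, being at least $c/n$. It shows that the frequencies with $\|k\|\asymp2^j$ contribute
\[
\widetilde O\Big[\sum_{(n',a)}2^{-j}\min\big\{1,(2^{ja}/n')^{2/(2+a)}\big\}\Big].
\]
Each summand is geometric in $j$ until $2^j=(n')^{1/a}$ and decreases afterwards. It is therefore at most $\varphi_1(n',a)$. Summing over the $O(\log n)$ values of $j$ proves the theorem. \qed

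\subsection{Proof of Theorem~\ref{thm:sq}(1)}

By the preceding argument, it suffices to estimate $m$ with squared error
\begin{equation}\label{eq:sqscalar}
C(B^2u^2+u^{-a_1}\log n/n).
\end{equation}

Fix a cell $Q$ and $P\in\mathcal P_Q$. Partition $Q$ into the preimages under $P$ of the dyadic cubes of side $u$ in $\R^d$. For each nonempty part $E$, query $\mathbf 1_E$ and $\mathbf 1_E(1+U)/2$. Both errors are at most $\sqrt{P_X(E)/n}+1/n$. The rescaled and clipped ratio, taken as zero if its denominator is not positive, estimates $\E[U\mid X\in E]$ with squared error at most $C/\{nP_X(E)\}$.

Let $m_P$ be the resulting function on $Q$, extended by zero. If $P^*$ is within $C_1u$ of $s^*$, there are at most $CJ$ parts, and $m$ varies by at most $CBu$ on each. Hence
\[
\|(m_{P^*}-m)\mathbf 1_Q\|_X^2\le C(\ell^pB^2u^2+J/n).
\]

It remains to select $P$. The mean of any bounded $F$ can be obtained within
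\[
C\big\{\sqrt{\E F^2\log n/n}+\|F\|_\infty/n\big\}
\]
from $O(\log n)$ queries. To do so, split $F$ by sign and by dyadic magnitude down to $\|F\|_\infty/n$, query the rescaled pieces, and sum the errors by Cauchy--Schwarz.

Let $v$ range over the functions $(m_{P'}-m_{P''})/\|m_{P'}-m_{P''}\|_2$ whose denominator is at least $n^{-1/2}$. Then $\|v\|_\infty\le2\sqrt n$, so every $\E[\{U-m_P(X)\}v(X)]$ can be estimated within $C\sqrt{\log n/n}$. Choose $\hat P$ to minimize the largest absolute estimate. Either $\|m_{\hat P}-m_{P^*}\|_2<n^{-1/2}$, or the corresponding $v$ gives
\[
L^{-1}\|m_{\hat P}-m_{P^*}\|_2\le\E[(m_{\hat P}-m_{P^*})(X)v(X)]
\le C\|(m_{P^*}-m)\mathbf 1_Q\|_X+C\sqrt{\log n/n}.
\]
Square and sum over the cells. Since $MJ\le Cu^{-a_1}$, we obtain \eqref{eq:sqscalar}. All steps take polynomial time. \qed

\section{The Random Belt}\label{sec:prior}

\subsection{Construction}

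Fix a small $\delta>0$. Constants may now depend on $\delta$, but not on the order $t$ of a moment. For a random variable $Z$, write $|Z|_t=(\E|Z|^t)^{1/t}$.

Let $u$ be small and dyadic. From now on, $\ell$ is a dyadic number with $\ell^{\beta_s}\asymp u^{1-\delta/(2p)}$, and cells are the dyadic cubes of side $\ell$ in the slab $S=[1/4,3/4]\times[0,1]^{p-1}$.

Let $\chi$ be smooth, equal to one on $[-1/2,1/2]^p$, and supported in $(-1,1)^p$. Consider all dyadic cubes $R\subset S$ with side $b\in[\ell,1/8]$, and write $x_R$ for their centers. Draw i.i.d.\ vectors $\zeta_R=(\zeta_R^0,\zeta_R^1)\in\R\times\R^p$ from a fixed $C^\infty$ density supported in $[-1,1]^{p+1}$. With $\gamma=\log^{-2}(1/u)$, define
\begin{gather*}
W(x)=\gamma\sum_Rb^{\beta_s}\chi\Big(\frac{x-x_R}b\Big)\Big\{\zeta^0_R+\zeta_R^1\cdot\frac{x-x_R}b\Big\},\\
s(x)=(x_1+W(x),x_2,\dots,x_d).
\end{gather*}
Each of the $O(\log(1/u))$ scales contributes $O(\gamma)$ to the $\beta_s$-H\"older norm of $W$, so that norm tends to zero uniformly in $\zeta$. Also $W$ vanishes near $x_1=0$ and $x_1=1$. Thus $x_1\mapsto x_1+W(x)$ maps $[0,1]$ onto itself with derivative close to one. For small $u$, the belt $s$ and the uniform design meet Assumptions~\ref{as:smooth} and~\ref{as:reg}.

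Choose an integer $K>4p^2/\delta$. Take a nonzero smooth $\psi$ supported in $(0,1)^d$, scaled so that $|\partial_1^K\psi|\le1$. With independent random signs $\omega_v$, put
\[
g(z)=\sum_v\omega_v(\partial_1^K\psi)(z/u-v),\qquad f=g\circ s .
\]
The sum is over the $v\in\mathbb Z^d$ with $u(v+[0,1]^d)\subset[3/8,5/8]\times[0,1]^{d-1}$. The function $f$ is supported in $S$, has the same law as $-f$, and satisfies
\begin{equation}\label{eq:c0}
|f|\le1,\qquad\|f\|_2^2\ge c_0>0.
\end{equation}

\subsection{Overlap Estimates}

Let $\E_R$ denote integration over $\zeta_R$ alone.

\begin{lemma}\label{lem:ibp}
Let $R$ have side $b$, and let $x,x'\in R$. For small $u$, $|\E_Rf(x)|\le u^{2p}$. If $\|x-x'\|\ge\frac12\ell(\ell/b)^{\beta_s-1}$, then also $|\E_Rf(x)f(x')|\le u^{2p}$.
\end{lemma}

\begin{proof}
We have $g=\partial_1^Kg_K$ with $|g_K|\le Cu^K$. Put $\nu=(x-x')/\|x-x'\|$, and move $\zeta_R$ in the direction $(-\nu\cdot(x'-x_R)/b,\ \nu)$, which has bounded length. This leaves $s(x')$ fixed and moves the first coordinate of $s(x)$ at speed
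\[
\gamma b^{\beta_s-1}\|x-x'\|\ge\gamma\ell^{\beta_s}/2 .
\]
Integrate by parts $K$ times in this direction. The result is
\[
|\E_Rf(x)f(x')|\le C\{u/(\gamma\ell^{\beta_s})\}^K\le u^{2p}.
\]
For $\E_Rf(x)$, integrate by parts in $\zeta_R^0$, for which the speed is $\gamma b^{\beta_s}\ge\gamma\ell^{\beta_s}$.
\end{proof}

\begin{lemma}\label{lem:overlap}
For small $u$ and all $t\ge1$, the following hold.
\begin{enumerate}[(a)]
\item For every fixed $F\in L^2([0,1]^p)$, $\ |\langle F,f\rangle|_t\le Ct\,u^{(a_1-\delta)/2}\|F\|_2$.
\item If \eqref{eq:cond} holds and $f'$ is an independent copy of $f$, then
\[
|\langle f,f'\rangle|_t\le Ct\,u^{-\delta}\min\{\sqrt t\,u^{a_{1/2}},\ u^{a_0}\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $t\ge2$.

\emph{Step 1: reduction to a square function.} For a set $I$ write $O_I=\int_IFf$, and let $V=\sum_QO_Q^2$, where the sum is over the cells. Color the cells with $2^p$ colors according to the parities of their grid coordinates. The bump attached to a cell vanishes on all other cells of its color.

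Fix a color, and condition on everything except the $\zeta_Q$ of that color. The corresponding $O_Q$ are then independent. By Lemma~\ref{lem:ibp}, their means are at most $u^{2p}\int_Q|F|$ in absolute value. Apply symmetrization and Khintchine's inequality, and sum over the colors. For every fixed $\omega$, this gives
\begin{equation}\label{eq:square}
|\langle F,f\rangle|_t\le C\sqrt t\,|V^{1/2}|_t+u^{2p}\|F\|_2 .
\end{equation}

\emph{Step 2: proof of (a).} Let $I$ be a dyadic cube of side $\rho\ge u$, and fix $\zeta$. Then $O_I=\sum_v\omega_vc_v$. Each $c_v$ is an integral over a subset of $I$ of volume at most $C\rho^{p-d}u^d$, and these subsets are disjoint. By Cauchy--Schwarz,
\begin{equation}\label{eq:cv}
\sum_vc_v^2\le C\rho^{p-d}u^d\int_IF^2 .
\end{equation}
Now average over $\omega$ as well. The inequalities of Minkowski and Khintchine give
\[
|V|_{t/2}\le\sum_Q|O_Q|_t^2\le Ct\,\ell^{p-d}u^d\|F\|_2^2 .
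\]
Since $\ell^{p-d}u^d\le Cu^{a_1-\delta}$, part (a) follows from \eqref{eq:square}.

\emph{Step 3: a uniform bound on local overlaps.} From here on, $F=f'$, built from $(\omega',\zeta')$. Define
\[
\Gamma=1\vee\sup\frac{|O_I|}{\rho^{p-d/2}u^{d/2}} .
\]
The supremum is over all dyadic $I\subset S$ of side $\rho\in[u,\ell]$, and over all values of $\zeta$ and $\zeta'$. Thus $\Gamma$ depends only on $(\omega,\omega')$.

By \eqref{eq:cv} and Hoeffding's inequality, each ratio is sub-Gaussian with bounded variance proxy. For a given $I$, it depends on $O(\log(1/u))$ coordinates of $(\zeta,\zeta')$ and is $u^{-C}$-Lipschitz in them. A union bound over the cubes and over a net of size $\exp\{C\log^2(1/u)\}$ gives the first bound in
\begin{equation}\label{eq:Gamma}
|\Gamma|_t\le\min\big\{C(\sqrt t+\log(1/u)),\ (\ell/u)^{d/2}\big\}.
\end{equation}
The second follows from $|O_I|\le\rho^p$. In Steps 4 and 5 we fix $(\omega,\omega',\zeta')$ and write $\varsigma=\Gamma\ell^{p-d/2}u^{d/2}$.

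\emph{Step 4: a coarse tilt destroys alignment.} Let the cell $Q$ lie in a cube $R$ of side $b$. We claim that
\begin{equation}\label{eq:tilt}
\E_RO_Q^2\le C\varsigma^2(\ell/b)^p .
\end{equation}
Let $\rho$ be the largest dyadic number not exceeding $\ell(\ell/b)^{\beta_s-1}$. Then $u\le\ell^{\beta_s}/2\le\rho\le\ell$. Divide $Q$ into cubes $I$ of side $\rho$, and expand $O_Q^2=\sum_{I,I'}O_IO_{I'}$.

The pairs whose closures meet contribute at most
\[
3^p\sum_IO_I^2\le3^p(\ell/\rho)^p\,\Gamma^2\rho^{2p-d}u^d=3^p\varsigma^2(\rho/\ell)^{p-d}.
\]
All other pairs are at distance at least $\rho$. By Lemma~\ref{lem:ibp}, their total contribution to $\E_RO_Q^2$ is at most $u^{2p}\le\varsigma^2(\rho/\ell)^{p-d}$. Finally, \eqref{eq:cond} gives $(\rho/\ell)^{p-d}\le(\ell/b)^{(\beta_s-1)(p-d)}\le(\ell/b)^p$. This proves \eqref{eq:tilt}.

\emph{Step 5: moments of $V$.} Fix cells $Q_1,\dots,Q_j$, with repetitions allowed, and put $Z=\prod_{i\le j}O_{Q_i}^2$. For a further cell $Q$, let $\varrho=\min_i\|x_Q-x_{Q_i}\|_\infty$.

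If $\varrho\ge2\ell$, let $R\supset Q$ have the largest dyadic side $b\le\min\{\varrho/2,1/8\}$. Then $b\ge\varrho/8$, and the bump of $R$ vanishes on every $Q_i$. So $Z$ does not depend on $\zeta_R$, and \eqref{eq:tilt} applies. If $\varrho<2\ell$, use $O_Q^2\le\varsigma^2$. In both cases,
\[
\E[ZO_Q^2]\le C\varsigma^2(1+\varrho/\ell)^{-p}\,\E Z .
\]
The sum of $(1+\varrho/\ell)^{-p}$ over all cells $Q$ is at most $Cj\log(1/u)$. Hence $\E V^{j+1}\le Cj\log(1/u)\varsigma^2\,\E V^j$. Taking $b=1/8$ in \eqref{eq:tilt} gives $\E V\le C\varsigma^2$. By induction,
\[
\E V^j\le\{Cj\log(1/u)\varsigma^2\}^j\qquad(j\ge1).
\]

Insert this in \eqref{eq:square} with $j=\lceil t/2\rceil$, and integrate over $(\omega,\omega',\zeta')$. We obtain
\[
|\langle f,f'\rangle|_t\le Ct\sqrt{\log(1/u)}\;|\Gamma|_t\,\ell^{p-d/2}u^{d/2}.
\]
Now $\ell^{p-d/2}u^{d/2}\le Cu^{a_{1/2}-\delta/2}$ and $\ell^p\le Cu^{a_0-\delta/2}$. Together with \eqref{eq:Gamma}, these prove (b).
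\end{proof}

\section{Proofs of the Lower Bounds}

\subsection{The Hard Conditional Laws}

Let $P_f$ be the following law. The covariate is uniform. The response is $Y=(w\widetilde Y,0,\dots,0)$, where $\widetilde Y$ has conditional density $1+\theta f(X)\cos(\pi y)$ on $[0,1]$. Let $P_0$ correspond to $f=0$. For a small constant $c_2$, we use one of two scalings:
\begin{equation}\label{eq:scal}
(w,\theta)=(c_2,\ u^{\beta_h}/2)\qquad\text{or}\qquad(w,\theta)=(c_2u^{\beta_h},\ 1/2).
\end{equation}

The quantile function $\Xi(\cdot,v)$ of the density $1+v\cos(\pi y)$ is jointly smooth on $[0,1]\times[-1/2,1/2]$. The first coordinate of the generator is $w\,\Xi(\eta_1,\theta g(z))$. By the chain rule, its $\beta_h$-H\"older norm is at most $Cw(1+\theta u^{-\beta_h})\le Cc_2$. So $P_0$ and all the $P_f$ belong to $\cM$.

Under $P_f$ we have $\Lambda(x)=\Lambda_0+\theta f(x)\xi$, for fixed $\Lambda_0,\xi\in\mathbb H$ with $\|\xi\|^2=w/(2\pi^2)$. Given an estimator $\hat\Lambda$, put $\hat f=\langle\hat\Lambda-\Lambda_0,\xi\rangle/(\theta\|\xi\|^2)$. This does not increase the degree, and
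\begin{equation}\label{eq:red}
\cR(\hat\Lambda)\ge c\,w\theta^2\,\E\|\hat f-f\|_2^2
\end{equation}
under $P_f$, including the case $f=0$.

We will repeatedly use the following calibration. Given $n'\in[n,n^2]$ and $a>2\delta$, choose $u$ so that
\begin{equation}\label{eq:calib}
n'\theta^2u^{a-2\delta}\asymp1 .
\end{equation}
The two scalings in \eqref{eq:scal} give the two terms of $\varphi_{\beta_h}$. For the better one,
\begin{equation}\label{eq:size}
w\theta^2\asymp\varphi_{\beta_h}(n',a-2\delta).
\end{equation}
For any $\epsilon>0$, this exceeds $n^{-\epsilon/2}\varphi_{\beta_h}(n',a)$ once $\delta$ is small and $n$ is large.

The term involving $d$ is classical. Take $W=0$, and choose $u$ so that $n\theta^2u^d$ is comparable to a small constant. Changing one sign $\omega_v$ then costs at most $Cn\theta^2u^d$ in Kullback--Leibler divergence. Assouad's lemma \citep[Theorem~2.12]{tsy} gives $\sup_\omega\E\|\hat f-f\|_2^2\ge c$. By \eqref{eq:red}, every estimator satisfies
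\begin{equation}\label{eq:assouad}
\sup_{\cM}\cR\ge c\,\varphi_{\beta_h}(n,d).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

Calibrate with $(n',a)=(n,a_0)$ or with $(n',a)=(n\sqrt D,a_{1/2})$, and write $O=\langle f,f'\rangle$. By Lemma~\ref{lem:overlap}(b) and \eqref{eq:calib}, $n\theta^2|O|_t/t\le Cu^\delta$ for $1\le t\le D$. Using $\binom{2n}t\le(2en/t)^t$, we get
\begin{equation}\label{eq:ld}
\sum_{t=1}^D\binom{2n}t\theta^{2t}\,\E|O|^t\le\sum_{t\ge1}(Cu^\delta)^t=o(1),
\end{equation}
uniformly in $D$.

\emph{Part (1).} The likelihood ratio of $P_f^n$ with respect to $P_0^n$ is
\[
\mathsf L_f=\sum_{I\subset\{1,\dots,n\}}\ \prod_{i\in I}\theta f(X_i)\cos(\pi\widetilde Y_i).
\]
Under $P_0$, the cosines are independent of each other and of the covariates, with mean zero and variance $1/2$. So the terms of this sum are orthogonal, and those with $|I|>D$ are orthogonal to every function of degree at most $D$. The sum $\mathsf L_f^{\le D}$ of the remaining terms satisfies
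\begin{equation}\label{eq:LL}
\E_0[\mathsf L_f^{\le D}\mathsf L_{f'}^{\le D}]=\sum_{t=0}^D\binom nt(\theta^2O/2)^t .
\end{equation}

Let $\hat f$ have degree at most $D$. If $\E_0\|\hat f\|_2^2\ge1$, then by \eqref{eq:red} the risk under $P_0$ is at least $cw\theta^2$. Otherwise, let $\E_\Pi$ denote expectation over the prior of Section~\ref{sec:prior}. Cauchy--Schwarz and \eqref{eq:LL} give
\begin{align*}
\E_\Pi\E_{P_f}\langle\hat f,f\rangle
&=\E_0\int\hat f(x)\,\E_\Pi[f(x)\mathsf L_f^{\le D}]\,dx\\
&\le\Big\{\sum_{t=0}^D\binom nt(\theta^2/2)^t\,\E O^{t+1}\Big\}^{1/2}=o(1).
\end{align*}
The last step uses $\E O=0$, $|O|\le1$ and \eqref{eq:ld}. By \eqref{eq:c0}, $\E_\Pi\E_{P_f}\|\hat f-f\|_2^2\ge c_0-o(1)$. In either case $\sup_{\cM}\cR\ge cw\theta^2$. The two calibrations, \eqref{eq:size} and \eqref{eq:assouad} now prove \eqref{eq:lower}.

\emph{Part (2).} Let $\cR_n$ be the worst-case risk of the estimator. Part (1) with $D=n$ and $\epsilon/2$ gives $\cR_n\ge n^{-\epsilon/2}\varphi_{\beta_h}(n,d\vee a_0)$. So, along the sequence, the second term of \eqref{eq:lower} is eventually the larger one. Calibrate with $(n\sqrt D,a_{1/2})$. Then $\cR_n=o(w\theta^2)$ by \eqref{eq:size}, and hence $n\theta^2\to\infty$ by \eqref{eq:assouad}.

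Consider testing $P_0^{2n}$ against $\E_\Pi P_f^{2n}$. By \eqref{eq:ld} and \eqref{eq:LL} with $2n$ observations, the projected likelihood ratio has squared norm $1+o(1)$.

Compute $\hat f$ from the first $n$ observations and clip it to $[-1,1]$. By \eqref{eq:red}, $\|\hat f-f\|_2\to0$ in probability. Conditionally on $f$ and $\hat f$, the statistic
\[
\frac1n\sum_{i>n}\hat f(X_i)\cos(\pi\widetilde Y_i)
\]
has variance at most $1/n$. Its mean is zero under the null and $\theta\langle\hat f,f\rangle/2$ under the alternative. By Chebyshev's inequality, thresholding at $c_0\theta/4$ makes both errors vanish. \qed

\subsection{Proof of Theorem~\ref{thm:sq}(2)}

Put $t=2n^\tau$, and calibrate with $(n',a)=(n^{1+2\tau},a_1)$. For a query $F$, let $\pi_f$ and $\pi_0$ be its means under $P_f$ and $P_0$. Then $\pi_f-\pi_0=\theta\langle\bar F,f\rangle$, where
\[
\bar F(x)=\E_0[\{F(x,Y)-\pi_0\}\cos(\pi\widetilde Y)],\qquad\|\bar F\|_2^2\le\pi_0(1-\pi_0).
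\]
By Lemma~\ref{lem:overlap}(a) and Markov's inequality, with prior probability at least $1-e^{-t}$,
\[
(\pi_f-\pi_0)^2\le C\theta^2t^2u^{a_1-\delta}\pi_0(1-\pi_0)\le\frac{\pi_0(1-\pi_0)}{2n}
\le\frac{\pi_f(1-\pi_f)+|\pi_f-\pi_0|}{2n}.
\]
This implies that $\pi_0$ is a valid answer of $\mathrm{VSTAT}(n)$ under $P_f$.

Let the oracle return $\pi_0$ whenever that answer is valid, and $\pi_f$ otherwise. Fix the random seed, and take a union bound over the queries that the algorithm makes when it always receives $\pi_0$. With prior probability $1-o(1)$, the clipped output $\hat f$ equals a fixed function $\hat f_0$. Since $\E_\Pi f=0$, we have $\E_\Pi\|\hat f_0-f\|_2^2\ge c_0$. The exceptional event changes this by $o(1)$. Thus the worst-case risk is at least $cw\theta^2$, and \eqref{eq:size} completes the proof when $\delta$ and $\tau$ are small. \qed

\subsection{Proof of Corollary~\ref{cor:mean}}

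For the upper bounds, apply Proposition~\ref{prop:scalar} and \eqref{eq:sqscalar} to $U=Y$, for which $B\le C$, and optimize over $u$.

For the lower bounds, use only the first scaling in \eqref{eq:scal}. Then
\[
\E[Y\mid X=x]=c_2\{1/2-2\theta f(x)/\pi^2\}.
\]
An estimator of this function gives, by an affine change, an $\hat f$ satisfying \eqref{eq:red} for the squared error. The preceding proofs apply without change. \qed

\end{document}
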